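# Tight Lower Bounds for Learning Chordal Markov Networks via Relaxations and Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a dynamic program or a linear program must be to bound accurately the best score of a chordal Markov network on $n$ variables. The chordal graph polytope has extension complexity $\Theta(4^n)$, the square of its dimension. Hence the Junctor algorithm is optimal up to a constant factor among all $(\max,+)$ recurrences and all linear programs, whereas size $O(n^22^n)$ suffices for Bayesian networks. Relaxations below this threshold overestimate the optimal BDeu score by arbitrarily large amounts. For a broad class of branch-and-bound algorithms, the relaxations that close the branches must have total size $4^{n-o(n)}$. The barrier lies in these methods: for polynomially bounded integer scores, to which our lower bounds already apply, we find an optimal network in $3^n n^{O(1)}$ time and $2^n n^{O(1)}$ space.

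## 1 Introduction

Chordal Markov networks, or decomposable models, are undirected graphical models whose marginal likelihood factorizes over cliques and separators [5]. Chordal Markov network structure learning (CMSL) asks for a chordal graph of maximum score, given one score for each of the $2^n$ sets of variables. The problem is NP-hard even for bounded clique size [19]. Without a bound on the cliques the input is itself exponential, and the question is how much more than $2^n$ work is needed.

For Bayesian network structure learning (BNSL) little more is needed, since dynamic programming takes $O(n^22^n)$ steps [18]. For CMSL the reference point is Junctor, a dynamic program using $O(4^n)$ time and $O(3^n)$ space [9]. Other exact approaches use constraint optimization [4] or integer programming [1, 21]. Rantanen, Hyttinen and Järvisalo [16] proposed to exploit the gap between the two problems. Their algorithm BBMarkov runs branch and bound with BNSL as a relaxation, and tightens it by a second dynamic program that accounts for some immoralities. This raises a basic question: can such bounds be refined until they are accurate while staying cheaper than Junctor, either alone or with branching? To our knowledge, the only known obstacle was the dimension $2^n-n-1$ of the underlying polytope.

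In this work we answer the question negatively. Every accurate relaxation, given by a linear program or by a $(\max,+)$ recurrence, has size $\Omega(4^n)$, whatever auxiliary variables or states it uses (Theorem 1). This matches Junctor and separates CMSL from BNSL without any complexity assumption. Up to a subexponential factor, the same bound holds for the total size of the relaxations in a branch-and-bound proof (Theorem 2). Both results hold for small integer scores and for BDeu scores computed from data.

The proof builds on the nonnegative factorizations of Yannakakis [22]. We test the factors against a signed density, following the hyperplane separation method [17] and its use in constraint satisfaction [3]; see also the recent preprint [7]. Exponential bounds of the form $2^{\Omega(n)}$, as in [8, 17], would say nothing here, because we must exceed the dimension and find the exact exponent. For the spanning tree polytope, which is a face of the chordal graph polytope [11], a bound growing faster than the dimension was obtained only recently [15]. Lower bounds for branch and bound with a given formulation appear in [6], whereas we allow each subproblem its own formulation. Our two main ingredients are a face of the polytope that encodes the equation $x_1+x_2+x_3=0$ over $\mathbb F_2^{n-9}$, and a sampling lemma for pseudorandom sum-free sets.

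Algebraic algorithms, such as the recent one for min-sum subset convolution [20], are not subject to these bounds. We give one that improves both the time and the space of Junctor for scores of bounded precision (Theorem 3).

## 2 Chordal Markov Networks, Scores, and Relaxations

Let $V$ be a set of $n\ge10$ vertices. A *table* is a function $s:2^V\to\mathbb R$ with $s(\emptyset)=0$. A DAG is *decomposable* if every parent set is complete in its skeleton. The skeletons of decomposable DAGs are exactly the chordal graphs. The score of a chordal graph $G$, computed from any decomposable orientation, is

$$s(G)=\sum_{v\in V}\big(s(\mathrm{pa}(v)\cup\{v\})-s(\mathrm{pa}(v))\big).\tag{1}$$

CMSL asks for a graph attaining $\mathrm{opt}(s)=\max_G s(G)$.

Define weights $w$ by $s(C)=\sum_{\emptyset\ne S\subseteq C}w(S)$. For $S\neq\emptyset$, let $c_G(S)=1$ if $S$ is complete in $G$, and $c_G(S)=0$ otherwise. Each complete set has a unique last vertex $v$ and lies in $\mathrm{pa}(v)\cup\{v\}$, so (1) becomes

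$$s(G)=\langle w,c_G\rangle .$$

Thus tables correspond to linear functions of $c_G$. These include the constants, since $c_G(\{v\})=1$. The convex hull of the vectors $c_G$ is the *chordal graph polytope* [21].

For binary data with $m$ rows, the BDeu table with equivalent sample size $\rho>0$ is

$$s(C)=\ln\frac{\Gamma(\rho)}{\Gamma(\rho+m)}+\sum_{y\in\{0,1\}^C}\ln\frac{\Gamma(\rho2^{-|C|}+m_y)}{\Gamma(\rho2^{-|C|})},$$

where $m_y$ counts the rows that equal $y$ on $C$. We fix an arbitrary $\rho$ throughout.

**Definition 1.** *Let $R$ be a set of chordal graphs. A* relaxation *of $R$ of* size *$r$ is a polyhedron*

$$Q=\{x : (x,y)\text{ satisfies }\Sigma\text{ for some }y\}$$

*that contains $c_G$ for all $G\in R$, where $\Sigma$ consists of $r$ linear inequalities and any number of linear equations. Its* bound *for a table $s$ is $b_Q(s)=\sup_{x\in Q}\langle w,x\rangle$.*

The *extension complexity* of the chordal graph polytope is the least size of a relaxation that equals it.

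A *$(\max,+)$-program* starts from arbitrary linear functions of the table, and in each step takes the sum or the maximum of two earlier values. Written in logarithms, the recurrences of Junctor form such a program, computing $\mathrm{opt}(s)$ in $O(4^n)$ steps [9]. The BNSL algorithm of [18] and both bounds of BBMarkov are also $(\max,+)$-programs. The following is a version of the classical translation of dynamic programs into linear programs [12].

**Lemma 1.** *Suppose a $(\max,+)$-program with $r$ maximum steps outputs $B(s)$, and $B(s)\ge s(G)$ for all tables $s$ and all $G\in R$. Then $B=b_Q$ for a relaxation $Q$ of $R$ of size $2r$.*

The proofs of all lemmas and theorems are in Appendix A.

## 3 Lower Bounds for CMSL

We first treat a single relaxation, then add branching, and finally describe the instances behind both results.

### 3.1 Dynamic Programming and Linear Programming

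**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $Q$ be a relaxation of the set of all chordal graphs on $V$ whose size $r$ satisfies $r+1\le c\,4^n$.*

1. *There is an integer table $s$ with entries of magnitude $O(n^2)$ such that $\mathrm{opt}(s)\le2$ and $b_Q(s)>5/2$.*
2. *For every $\delta>0$ there is a binary data set whose BDeu table satisfies $b_Q(s)>\mathrm{opt}(s)+\delta$.*

*Consequently, the chordal graph polytope has extension complexity $\Theta(4^n)$, and the shortest $(\max,+)$-program for $\mathrm{opt}(s)$ has $\Theta(4^n)$ steps.*

By Lemma 1 and [18], the optimal Bayesian network score is the value of a linear program of size $O(n^22^n)$. Forbidding immoralities therefore squares the necessary size, up to polynomial factors in $n$.

### 3.2 Branch and Bound

A search algorithm may use different relaxations in different branches, and it may choose branches and cutting planes after seeing the scores. The next definition allows all of this.

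**Definition 2.** *A* subproblem *is a set $R$ of chordal graphs together with a relaxation of $R$, whose inequalities we call its* pool*. A* scheme *is a family of subproblems that does not depend on the scores. It has* breadth *$\Delta\geq 2$ if each pool has fewer than $\Delta$ inequalities and each graph belongs to at most $\Delta$ subproblems.*

*A* proof of the bound $U$ *for a table $s$ selects subproblems whose sets $R_1,\dots,R_q$ partition the chordal graphs. From the pool of each $R_\ell$ it selects $r_\ell$ inequalities which, together with the equations, give a bound of at most $U$. Its* cost *is $\sum_\ell(r_\ell+1)$.*

The selections may depend on $s$ in any way. In particular, we grant the algorithm perfect branching heuristics and an optimal incumbent.

**Theorem 2.** *For every scheme of breadth $\Delta$ there is an integer table with entries of magnitude $O(n^2)$ and $\mathrm{opt}(s)\le2$ for which every proof of the bound $5/2$ has cost at least*

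$$4^n\cdot2^{-O(\sqrt{n+\log\Delta})}.$$

*For every $\delta>0$, the same cost is necessary to prove the bound $\mathrm{opt}(s)+\delta$ for the BDeu table of some binary data set.*

The cost is $4^{n-o(n)}$ whenever $\Delta=2^{o(n^2)}$. For example, consider a search that extends an ordered decomposable DAG one vertex at a time. Represent each chordal graph by one ordered DAG that survives symmetry breaking. A partial solution then defines the set of graphs whose representatives extend it, and each graph lies in $n+1$ such sets. With any fixed choice of relaxations of size $2^{O(n)}$, as in BBMarkov, the cost is at least $4^{n-O(\sqrt n)}$.

Each closed branch is charged the full size of its relaxation. Theorem 2 is thus a tradeoff: relaxations of size $r$ require $4^{n-o(n)}/(r+1)$ closed branches. It is not a running-time bound for implementations that share work between branches, for example through a precomputed table.

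### 3.3 Hard Instances from Sum-Free Sets

Let $d=n-9$. Split $V$ into a set $D$ of size $d$ and nine vertices $a_i,a_i',b_i$ for $i=1,2,3$. The *frame* is the graph on these nine vertices formed by the triangle $b_1b_2b_3$ and the six pendant edges $a_ib_i$ and $a_i'b_i$. Put

$$T=\{(x_1,x_2,x_3)\in(\mathbb F_2^D)^3: x_1+x_2+x_3=0\},\qquad Z(x)=\{v\in D:x(v)=0\}.$$

Then $|T|=4^d$. A triple is in $T$ exactly when every $v\in D$ lies in one or in all three of the sets $Z(x_i)$.

**Definition 3.** *For $t=(x_1,x_2,x_3)\in T$, the* hard graph *$G_t$ is the union of the frame and the complete graphs on $Z(x_i)\cup\{a_i,b_i\}$ and $Z(x_i)\cup\{a_i',b_i\}$, for $i=1,2,3$.*

**Lemma 2.** *Hard graphs are chordal. For any $f_1,f_2,f_3:\mathbb F_2^D\to\{0,1\}$ there is an integer table $s_f$ with entries of magnitude $O(n^2)$ such that*

$$s_f(G_t)=f_1(x_1)+f_2(x_2)+f_3(x_3)\quad\text{for all }t\in T,$$

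*and $s_f(G)\le-1$ for every other chordal graph $G$.*

We will choose the $f_i$ so that no triple collects all three rewards, although a small relaxation cannot certify this. For that we need a small-bias distribution [13] with sum-free support.

**Lemma 3.** *Let $j\ge3$ be an integer and $k=30j$. There is a nonnegative function $\varphi(z)=\sum_u\hat\varphi(u)(-1)^{u\cdot z}$ on $\mathbb F_2^k$ with $\hat\varphi(0)=1$ and $|\hat\varphi(u)|\le2^{-j-7}$ for all $u\ne0$, whose support $A$ contains no solution of $z_1+z_2+z_3=0$.*

Choose a uniformly random linear map $L:\mathbb F_2^D\to\mathbb F_2^k$, and set

$$f_1(x)=f_2(x)=f_3(x)=\mathbf 1[Lx\in A].\tag{2}$$

Since $A$ is sum-free, $\mathrm{opt}(s_f)\le2$.

To realize these tables by data, we encode the weights in small parity biases. Srebro [19] used this device for the likelihood score.

**Lemma 4.** *For every table $s$ there are $\gamma>0$ and binary data sets with $m\to\infty$ rows whose BDeu tables $s_m$ satisfy, for all chordal $G$,*

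$$s_m(G)=-mn\ln2+\tfrac\gamma2(\ln m)\,s(G)+O(1).$$

*The error term may depend on $n$, $s$ and $\rho$, but is bounded in $m$.*

BBMarkov also has a dominance rule, which drops a parent set $P$ of $v$ if a valid superset $P'$ scores at least as well. On our instances this rule never discards a hard graph $G_t$. Indeed, replacing $P$ by $P'$ would give a proper chordal supergraph of no smaller score, which must be hard by Lemma 2 (and by Lemma 4 for large $m$). Some $u\in D$ would then gain edges to both $a_i$ and $a_i'$. This forces $v=u$ and $a_i,a_i'\in P'$, although $P'$ is complete. The proof of Theorem 2 only needs the selected sets to partition the hard graphs, so it applies with this rule as well.

## 4 Going Below $4^n$ by Inclusion–Exclusion

In this section $O^*$ hides factors polynomial in $n$ and $\log M$.

**Theorem 3.** *Given an integer table with entries of magnitude at most $M\ge 1$, an optimal chordal graph can be found deterministically in $O^*(3^nM)$ time and $O^*(2^n+M)$ space.*

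Kangas et al. [10] already reached $O(n^33^n)$ time for Bayesian averaging, with tables of size $3^n$. The point of Theorem 3 is that the space also drops to that of BNSL. We use inclusion–exclusion [2] over branching structures, in the manner of Nederlof [14], applied to the directed clique trees from the appendix of [16]. Algorithm 1 evaluates a polynomial in $z$ whose degree is $\mathrm{opt}(s)+2Mn$.

---

**Algorithm 1** Evaluating the score polynomial at a point $z$.

1. Set $H\leftarrow0$.
2. For each $X\subseteq V$:
   - Set $\Phi_0(C)\leftarrow1$ for all $C\subseteq X$.
   - For $\ell=1,\dots,n$, compute for all $C\subseteq X$
     $$\Psi_\ell(C)=\sum_{P\subseteq C}\ \sum_{v\in X\setminus P}z^{\,s(P\cup\{v\})-s(P)+2M}\,\Phi_{\ell-1}(P\cup\{v\}),$$
     $$\Phi_\ell(C)=\sum_{i=1}^{\ell}\Psi_i(C)\,\Phi_{\ell-i}(C).$$
   - Set $H\leftarrow H+(-1)^{n-|X|}\Phi_n(\emptyset)$, and discard $\Phi$ and $\Psi$.
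3. Return $H$.

---

Real tables can be rounded to multiples of $\delta/(2n)$. By (1) this changes each graph score by at most $\delta/2$, so the output is within $\delta$ of optimal. BDeu entries for binary data have magnitude at most $m(n\ln2+\ln(1+m/\rho))$. Under the uniform prior, we thus find a graph whose posterior probability is at least $e^{-\delta}$ times the maximum in time $3^n\,\mathrm{poly}(n,m,1/\delta)$.

## 5 Conclusions

We showed that $4^n$ is the exact order of the smallest linear program and of the shortest $(\max,+)$ recurrence for CMSL. Branching of breadth $2^{o(n^2)}$ reduces the total size of the relaxations by at most a subexponential factor. For scores of bounded precision, inclusion–exclusion avoids the barrier.

The lower bounds are asymptotic and concern the worst case. The constant $c$ is very small and the hard BDeu data sets are very large, so the results do not predict running times on particular benchmarks. Semidefinite relaxations, and cost measures that credit work shared between branches, remain open.

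## A Proofs

We begin with the lemmas of the main text. We then prove two lemmas on nonnegative decompositions and derive the theorems.

### A.1 Relaxations and Hard Instances

*Proof of Lemma 1.* Introduce a free variable $z_g$ for each value $g$ of the program. Impose $z_g=\langle w,e_g\rangle$ for an input with coefficient vector $e_g$, impose $z_g=z_{g'}+z_{g''}$ for a sum, and impose $z_g\ge z_{g'}$ and $z_g\ge z_{g''}$ for a maximum. The true values are feasible, and by induction every feasible $z_g$ is at least the true value. So the minimum of the output variable is $B(s)$.

The feasible region of the dual does not depend on $w$, and is given by equations and $2r$ sign constraints. The dual objective is $\langle w,\sum_g y_ge_g\rangle$, where $g$ ranges over the inputs. Hence $B=b_Q$, where $Q$ is the image of this region under $y\mapsto\sum_gy_ge_g$. If $c_G\notin Q$ for some $G\in R$, a separating hyperplane would give a table with $B(s)<s(G)$. ∎

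*Proof of Lemma 2.* In $G_t$, eliminate first all $a_i$ and $a_i'$, and then the vertices lying in only one set $Z(x_i)$. In each case the remaining neighbors lie in the complete set $Z(x_i)\cup\{b_i\}$. What is left is a complete graph, so $G_t$ is chordal.

*Rewards.* Let $s_0(C)=\sum_{i:\,b_i\in C}f_i(x)$, where $x$ is defined by $Z(x)=C\cap D$. The weights $w_0$ of this table are supported on the sets $\{b_i\}\cup Y$ with $Y\subseteq D$, and satisfy $\sum_{Y\subseteq Z(x)}w_0(\{b_i\}\cup Y)=f_i(x)$. Such a set is complete in $G_t$ exactly when $Y\subseteq Z(x_i)$. Hence $s_0(G_t)=\sum_if_i(x_i)$. Since $0\le s_0(C)\le3$, equation (1) gives $s_0(G)\le3n$ for every chordal $G$.

*Penalties.* Let $p_1(G)$ count the pairs of frame vertices on which $G$ and the frame differ. Writing $c=c_G$, define

$$p_2(G)=\sum_{v\in D}\ \sum_{\text{pendant edges }ab}\big(c(va)+c(vb)-2c(vab)\big),$$

$$p_3(G)=\sum_{v\in D}\Big(1-\sum_ic(vb_i)+2\sum_{i<i'}c(vb_ib_{i'})-4c(vb_1b_2b_3)\Big).$$

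Put $p=(2d+1)p_1+p_2+p_3$. This is a linear function of $c_G$ with integer coefficients whose absolute values sum to $O(n)$.

Every summand of $p_2$ is nonnegative. A summand of $p_3$ equals $0$ if $c(vb_1b_2b_3)=1$, and is at least $-2$ otherwise. So $p_1\ge1$ implies $p\ge1$.

If $p_1=0$, then $p_2$ counts the pairs $(v,ab)$ in which $v$ is adjacent to exactly one end of $ab$. Likewise $p_3$ counts the $v\in D$ with an even number of neighbors among $b_1,b_2,b_3$. Thus $p$ is always a nonnegative integer, and $p(G_t)=0$.

Conversely, let $G$ be chordal with $p(G)=0$. Then $G$ induces the frame, the vertices $a_i,a_i',b_i$ have the same neighborhood $Z_i$ in $D$, and each $v\in D$ lies in one or three of the $Z_i$. Two cases remain to be excluded.

- Nonadjacent $u,v\in Z_i$ would give the chordless cycle $u\,a_i\,v\,a_i'$.
- An edge $uv$ in $D$ contained in no $Z_i$ would have $u$ only in some $Z_i$ and $v$ only in some $Z_{i'}$, with $i\ne i'$. This gives the chordless cycle $u\,b_i\,b_{i'}\,v$.

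So $G$ is hard, and $s_f=s_0-(3n+1)p$ has the stated properties. ∎

*Proof of Lemma 3.* Let $\varepsilon=2^{-j-7}$, and draw $N=2k/\varepsilon^2$ independent uniform points of $\mathbb F_2^k$. Let $\varphi$ be $2^k$ times their empirical distribution. Then $\hat\varphi(u)$ is the average of $(-1)^{u\cdot z}$ over the sample. By Hoeffding's inequality, the probability that some $u\ne0$ has $|\hat\varphi(u)|>\varepsilon$ is at most $2^{k+1}e^{-k}<1/2$.

The sum of any three sample points, with repetitions allowed, is uniform. So the probability that some such sum vanishes is at most $N^32^{-k}=(30j)^32^{45-24j}<1/2$. Some sample therefore has both properties. ∎

*Proof of Lemma 4.* Choose $\gamma>0$ with $1+\gamma w(S)\ge0$ for all $S\neq\emptyset$. Put

$$\theta_S=\sqrt{(1+\gamma w(S))\ln m/m},\qquad\chi_S(y)=(-1)^{\sum_{v\in S}y_v}.$$

For large $m$, take $m2^{-n}(1+\sum_{S\ne\emptyset}\theta_S\chi_S(y))$ copies of each row $y\in\{0,1\}^V$, rounded up or down so that the total is $m$.

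Fix $C$ and let $q=2^{|C|}$. The marginal counts are $m_y=m(1+e_y)/q$, where

$$e_y=\sum_{\emptyset\ne S\subseteq C}\theta_S\chi_S(y)+O(1/m),\qquad\sum_ye_y=0.$$

For fixed $b$, Stirling's formula reads $\ln\Gamma(x+b)=(x+b-\frac12)\ln x-x+O(1)$. It gives

$$s_m(C)=\sum_ym_y\ln\frac{m_y}m-\frac{q-1}2\ln m+O(1).$$

Using $(1+e)\ln(1+e)=e+e^2/2+O(|e|^3)$ and the orthogonality of the $\chi_S$, we obtain

$$\sum_ym_y\ln\frac{m_y}m=-m|C|\ln2+\frac m2\sum_{\emptyset\ne S\subseteq C}\theta_S^2+o(1).$$

The middle term equals $\frac12(q-1+\gamma s(C))\ln m$. Hence $s_m(C)=-m|C|\ln2+\frac\gamma2(\ln m)s(C)+O(1)$, and the claim follows from (1). ∎

### A.2 Nonnegative Decompositions

Consider a relaxation $Q$ of a nonempty set $R$, of size $r$. For each $G\in R$ fix a solution $(c_G,y_G)$ of its system, and let $\alpha_i(G)\ge0$ be the slack of inequality $i$ at this solution. Put $\alpha_0=1$. These *slack functions* do not depend on the scores. As in [22], the affine form of Farkas' lemma shows that if $b_Q(s)\le U$, then there are $\beta_i\ge0$ with

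$$U-s(G)=\sum_{i=0}^r\beta_i\alpha_i(G)\qquad\text{for all }G\in R.\tag{3}$$

If a subset of the inequalities already gives the bound $U$, only their slack functions and $\alpha_0$ are needed.

We regard slack functions as functions on $T$ through $t\mapsto G_t$, with value $0$ when $G_t\notin R$. We ignore those that vanish on all of $T$.

**Definition 4.** *With $\varphi$ and $L$ as in (2), let*

$$W(t)=\varphi(Lx_1)+\varphi(Lx_2)+\varphi(Lx_3)-2 .$$

*For a nonzero function $\alpha:T\to\mathbb R_{\ge0}$, write $|\alpha|=\sum_t\alpha(t)$ and $\langle W,\alpha\rangle=\sum_tW(t)\alpha(t)$. The* spread *of $\alpha$ is $K(\alpha)=|\alpha|/\max_t\alpha(t)$. We call $\alpha$* bad *if $\langle W,\alpha\rangle<-|\alpha|/24$.*

The next lemma shows that an accurate bound needs bad functions of large total spread. The one after it shows that a fixed function of large spread is rarely bad.

**Lemma 5.** *Let $L$ be surjective. Suppose that $\sigma=\sum_i\beta_i\alpha_i$, with $\beta_i\ge0$ and nonzero $\alpha_i\ge0$, satisfies*

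$$\big|\sigma(t)-\big(\tfrac52-s_f(G_t)\big)\big|\le\tfrac1{20}\qquad\text{for all }t\in T.$$

*Then $\sum_{i:\,\alpha_i\text{ bad}}K(\alpha_i)\ge4^d/48$.*

*Proof.* For uniform $t\in T$, the points $Lx_1,Lx_2,Lx_3$ are uniform and pairwise independent. Hence $\mathbb E\,W=1$ and $\mathbb E|W|\le5$. Let $\pi=|A|/2^k$. Since $\varphi$ is supported on $A$, we have $\mathbb E[W(t)f_i(x_i)]=1+2\pi-2\pi=1$ for each $i$. Therefore

$$\langle W,\sigma\rangle\le\big(\tfrac52-3+\tfrac5{20}\big)4^d=-4^d/4 .$$

Now $\sigma\le3$. The terms that are not bad contribute at least $-|\sigma|/24\ge-4^d/8$ in total. For a bad term, $\beta_i\max_t\alpha_i(t)\le3$ and $W\ge-2$, so it contributes at least $-2\beta_i|\alpha_i|\ge-6K(\alpha_i)$. Hence $6\sum_{\text{bad}}K(\alpha_i)\ge4^d/8$. ∎

**Lemma 6.** *For every fixed nonzero $\alpha:T\to\mathbb R_{\ge0}$,*

$$\Pr_L[\alpha\text{ is bad}]\le3\big(2^{9k}/K(\alpha)\big)^{j/3}.$$

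*Proof.* Put $\tau=K(\alpha)^{-1/3}$. The claimed bound equals $3(8^k\tau)^j$, so we may assume $\tau<8^{-k}$. The distribution $\nu=\alpha/|\alpha|$ satisfies $\nu(t)\le\tau^3$. Let $\nu_i$ be its marginal on $x_i$.

Call $x$ *heavy* for coordinate $i$ if $\nu_i(x)>\tau$. Each coordinate has at most $1/\tau$ heavy values. Any two coordinates determine a triple, so the triples with at least two heavy coordinates have total mass at most $3\tau^{-2}\tau^3=3\tau$. Let $\mu_i$ be $\nu_i$ with its heavy values replaced by zero, and let $|\mu_i|$ be its total mass. Then $\sum_i|\mu_i|$ is the expected number of coordinates that are not heavy, so

$$|\mu_1|+|\mu_2|+|\mu_3|\ge2-6\tau.\tag{4}$$

Define $\hat\mu_i(\xi)=\sum_x\mu_i(x)(-1)^{\xi\cdot x}$. We have $|\hat\mu_i|\le1$, and Parseval's identity gives $\mathbb E_\xi\,\hat\mu_i(\xi)^2=\sum_x\mu_i(x)^2\le\tau$. Expanding $\varphi$ yields

$$\sum_x\mu_i(x)\varphi(Lx)=|\mu_i|+\sum_{u\ne0}\hat\varphi(u)\,\hat\mu_i(L^{\mathsf T}u).\tag{5}$$

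Call $u\ne0$ *large* for $i$ if $|\hat\mu_i(L^{\mathsf T}u)|>2^{-k}$. If $u_1,\dots,u_j$ are linearly independent, then $L^{\mathsf T}u_1,\dots,L^{\mathsf T}u_j$ are independent and uniform. By Markov's inequality, all of them are large for $i$ with probability at most $(4^k\tau)^j$. Take a union bound over $i$ and over the at most $2^{kj}$ tuples. Except with probability $3(8^k\tau)^j$, the large vectors for each $i$ span a space of dimension at most $j-1$.

In that event there are at most $2^{j-1}-1$ large vectors for each $i$. The other nonzero vectors contribute at most $1$ in total to $\sum_{u\ne0}|\hat\mu_i(L^{\mathsf T}u)|$. So the last sum in (5) has absolute value at most $2^{j-1}2^{-j-7}=2^{-8}$. Since $\varphi\ge0$ and $\nu_i\ge\mu_i$, equations (4) and (5) give

$$\langle W,\nu\rangle\ge\sum_{i=1}^3\sum_x\mu_i(x)\varphi(Lx)-2\ge-6\tau-\frac3{256}>-\frac1{24}.$$

Thus $\alpha$ is not bad. ∎

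We will also use that $L$ fails to be surjective with probability at most $2^{k-d}$. This follows from a union bound over the events $L^{\mathsf T}u=0$ for $u\ne0$.

### A.3 The Theorems

*Proof of Theorem 1.* Take $j=3$ and $k=90$. By Lemma 6, the slack functions of $Q$ satisfy

$$\mathbb E_L\sum_{i:\,\alpha_i\text{ bad}}K(\alpha_i)\le3\cdot2^{810}(r+1).$$

Take $c=2^{-840}$. By Markov's inequality, this sum reaches $4^d/48$ with probability at most $144\cdot2^{828}c<1/4$. The hypothesis forces $n\ge420$, so $L$ fails to be surjective with probability less than $1/4$. Fix $L$ for which neither event occurs.

If $b_Q(s_f)\le5/2$, then (3) contradicts Lemma 5. Together with Lemma 2, this proves part 1.

For part 2, apply Lemma 4 to $s_f$. Write $s_m(G)=\kappa_m+\lambda_ms_m'(G)$, where $\kappa_m=-mn\ln2$ and $\lambda_m=\frac\gamma2\ln m$. For large $m$ we have $|s_m'(G)-s_f(G)|\le1/20$ for all $G$. If $b_Q(s_m)\le\kappa_m+\frac52\lambda_m$, then dividing (3) by $\lambda_m$ again contradicts Lemma 5. Since $\mathrm{opt}(s_m)\le\kappa_m+\frac{41}{20}\lambda_m$, the gap exceeds $\frac9{20}\lambda_m$, which tends to infinity.

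The polytope itself has $b_Q=\mathrm{opt}$, so its extension complexity is $\Omega(4^n)$. By Lemma 1, every $(\max,+)$-program for $\mathrm{opt}$ has $\Omega(4^n)$ steps. Junctor [9] and Lemma 1 give both matching upper bounds. ∎

*Proof of Theorem 2.* Take $j=\lceil\sqrt{2n+2\log_2\Delta}\rceil$ and $k=30j$. If $d\le k$, then $4^n=2^{O(j)}$, and the claim holds because every proof has cost at least one. So assume $d>k$.

At most $4^d\Delta$ subproblems contain a hard graph, and each has at most $\Delta$ slack functions. The scheme therefore supplies at most $4^d\Delta^2\le2^{j^2-18}$ nonzero functions on $T$. Let $K_0=2^{9k+3j}=2^{273j}$. By Lemma 6, a function of spread at least $K_0$ is bad with probability at most $3\cdot2^{-j^2}$. Also, $L$ is surjective with probability at least $1/2$. We can thus fix a surjective $L$ such that every bad slack function in the entire scheme has spread less than $K_0$.

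Consider any proof of the bound $5/2$ for $s_f$. Its sets partition the hard graphs. Adding the identities (3), each extended by zero outside its set, expresses $\frac52-s_f(G_t)$ as a nonnegative combination of slack functions of the scheme. The number of terms is at most the cost. By Lemma 5, the cost is at least

$$\frac{4^d}{48K_0}=4^n\cdot2^{-O(j)}.$$

For BDeu, use the notation of the previous proof, and choose $m$ so large that also $\frac9{20}\lambda_m\ge\delta$. A proof of $\mathrm{opt}(s_m)+\delta$ is then a proof of $\kappa_m+\frac52\lambda_m$. After division by $\lambda_m$, the same argument applies. ∎

*Proof of Theorem 3.* Consider ordered rooted forests whose nodes carry labels $(v,P)$ with $v\notin P$, such that every child $(v',P')$ of $(v,P)$ has $P'\subseteq P\cup\{v\}$. Call $v$ the *head* of the node. Give the node the weight $z^{s(P\cup\{v\})-s(P)+2M}$, and give a forest the product of its node weights. A forest is *exact* if its roots have $P=\emptyset$ and each vertex of $V$ is a head exactly once.

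The labels of an exact forest form a decomposable DAG. Indeed, by induction on depth, $P$ consists of heads of ancestors and $P\cup\{v\}$ is complete. Conversely, take a decomposable DAG with a topological order, and attach each non-source $v$ below its last parent $u$. The other parents of $v$ are adjacent to $u$ and precede it, so they are parents of $u$. This gives an exact forest. By (1), the total weight $H(z)$ of the exact forests is a polynomial of degree $\mathrm{opt}(s)+2Mn\le4Mn$.

In Algorithm 1, $\Phi_\ell(C)$ is the total weight of the forests with $\ell$ nodes, all heads in $X$, and $P\subseteq C$ at every root. The value $\Psi_\ell(C)$ is the same total for single trees. Both statements follow by induction on $\ell$, by removing the root of a tree or the first tree of a forest. Inclusion–exclusion over $X$ retains the $n$-node forests in which every vertex is a head, and these are the exact forests. So the algorithm returns $H(z)$.

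For each $X$ and $\ell$, the sums over $P\subseteq C$ are computed for all $C$ together by the fast zeta transform, in $O(n2^{|X|})$ additions. Since $\sum_X2^{|X|}=3^n$, one evaluation takes $O^*(3^n)$ ring operations and stores $O(n2^n)$ values.

The coefficients of $H$ are nonnegative integers of size at most $(4n2^n)^n$. Take the first $O(n^2)$ primes above $4Mn$, enough for their product to exceed this number. A sieve finds them in $O^*(M)$ time. Modulo each prime, evaluate $H$ at $4Mn+1$ points, one at a time, and interpolate in $O^*(M)$ time. The largest degree found is $\deg H$. This computes $\mathrm{opt}(s)$ within the stated bounds.

To recover a graph, go through the ordered pairs $(u,v)$. For each pair, tentatively forbid all labels $(v,P)$ with $u\in P$, and keep the prohibition if the degree is unchanged. An optimal DAG survives throughout. Every arc left unforbidden belongs to all surviving optimal DAGs, so these arcs form an optimal decomposable DAG. We output its skeleton. ∎
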